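# Convex Residual Networks: State Dimension and the Limits of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual network with nonnegative weights computes a convex function while carrying only a fixed number of coordinates from block to block. We ask how many coordinates it needs to approximate whatever a wider network with nonnegative weights can compute. No finite number suffices, even with two inputs. For every $D\ge2$, there is a 1-Lipschitz function on the unit square that is approximable with $D+3$ coordinates but has distance $\Omega(D^{-26})$ from every network with $D$ coordinates, whatever its depth, block sizes and weights. If every block can also read the input, the separation is between $D$ and $D+1$. When approximation is possible, a small state can still force an exponential increase in depth. In contrast, the difference of two such networks is universal with no added coordinates, even if all its units are aligned with the axes.

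## 1. Introduction

Depth is usually a good substitute for width. ReLU networks with $n$ inputs are universal at width $n+1$ (Hanin & Sellke, 2017), and residual networks are universal in $L^1$ with an $n$-dimensional state and one unit per block (Lin & Jegelka, 2018). The substitution is also efficient. Answering a question of Lu et al. (2017), Vardi et al. (2022) showed that any ReLU network can be approximated, outside a set of small probability, by one of width $O(n)$ and polynomially bounded depth. Convexity alone does not change this picture. An input convex network (Amos et al., 2017) reads its input through signed weights and can compute any maximum of affine functions in a single chain of units (Chen et al., 2019).

Nar & Sastry (2018) obtained convexity by making every weight of a residual network nonnegative. Their state has the dimension of the input, and the approximation is refined by adding blocks. Such networks cannot approximate all increasing convex functions, because their gradients preserve the coordinatewise order (Bakaev et al., 2025). The natural targets are therefore the functions computed by arbitrary ReLU networks with nonnegative weights. Do enough blocks reach all of these? If not, how many coordinates must be added to the state?

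We show that no number of added coordinates is enough. For each $k\ge2$ and each sufficiently large prime $q$, we construct a function of two variables that a wide network computes with $3k-2$ blocks. At an accuracy that is inverse polynomial in $k$ and $q$, it cannot be approximated at any depth with fewer than $k$ coordinates. With $k+2$ coordinates it can, and for fixed $k$ the required depth is $\Theta(q^{k-1})$. In particular, the sum of two networks of Nar and Sastry need not be approximable by a third.

The closest earlier results bound depth or size. Bakaev et al. (2025) proved depth lower bounds for exact representation with nonnegative weights, and left tradeoffs between width and depth for future work. Arvind et al. (2009) separated widths $k$ and $2k$ for monotone arithmetic circuits of subexponential size, and Dörfler & Rogovskyy (2026) gave a width hierarchy for monotone algebraic branching programs of polynomial size. Without a size bound, however, monotone circuits of width two compute every polynomial with nonnegative coefficients. Our separation needs no size bound, holds for approximation, and keeps the number of inputs fixed.

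Two classical ideas enter the proof. One is that triangles make polyhedra rigid under Minkowski decomposition (Shephard, 1963), which Bakaev et al. (2025) applied to networks. The other is the pebble game and its tradeoffs between time and space (Paterson & Hewitt, 1970; Carlson & Savage, 1982; see Nordström, 2013). The difficulty is that an approximating network need not compute any intermediate function of the target, and it may spread small errors over arbitrarily many blocks. We handle this with linear tests that lose nothing when traced back through a block.

Section 2 defines the networks. Section 3 constructs the functions and the tests, and Section 4 proves the lower bounds. Section 5 treats pairs of networks, and Section 6 discusses the results.

## 2. State Dimension of Convex Residual Networks

A *convex residual network* with input $z\in[0,1]^n$, state dimension $D\ge n$ and $L$ blocks is

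$$
h_0=(z,0)\in\mathbb R^D,\qquad h_t=h_{t-1}+W_t(V_t^\top h_{t-1}-b_t)_+,\qquad \hat f=c^\top h_L+d. \tag{1}
$$

The entries of $W_t,V_t,b_t$ are nonnegative, those of $c$ are positive, and $d\in\mathbb R$. A block may have any finite number of units. The model of Nar & Sastry (2018) is the case $D=n$. Let $\mathcal N_D$ be the uniform closure of the functions (1), taken over all $L$.

For constructions it is convenient to use *plain blocks* $h_t=W_t(V_t^\top h_{t-1}-b_t)_+$, with the same sign constraints. Since the states are nonnegative, a plain block can copy or erase coordinates, and it can realize a residual block.

**Proposition 1.** *A network of $L$ plain blocks with output vector $c\ge0$ is a uniform limit of networks (1) with the same $D$ and $L$.*

*Proof.* Use the parameters $\rho W_t,V_t,\rho^{t-1}b_t$ in (1), and call the resulting states $\tilde h_t$. The rescaled states $\bar h_t=\rho^{-t}\tilde h_t$ satisfy
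$$\bar h_t=\rho^{-1}\bar h_{t-1}+W_t(V_t^\top\bar h_{t-1}-b_t)_+ .$$
They converge uniformly to the plain states as $\rho\to\infty$. Take the output vector $\rho^{-L}(c+\rho^{-1}\mathbf 1)$. ∎

The lower bounds hold in a more permissive model, which we call a network with *free input*. It has states $h_0,\dots,h_L\in\mathbb R^D$, where now $D\ge1$, and obeys the following rules.

- The coordinates of $h_0$ are nondecreasing affine functions of $z$.
- A *signal at time $t$* is a nonnegative combination of the coordinates of $h_t$, plus any nondecreasing affine function of $z$.
- Each coordinate of $h_{t+1}$ is a finite sum $g_0+\sum_{i\ge1}(g_i)_+$, where the $g_i$ are signals at time $t$.
- The output is a signal at time $L$.

This model includes residual and plain blocks, and it allows biases of either sign.

Until Section 5 we take $n=2$. For a rectangle $R=[x,x']\times[y,y']$, write
$$\Delta_R(g)=g(x',y')-g(x',y)-g(x,y')+g(x,y).$$
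Let $\mathcal K$ be the cone of convex, nondecreasing functions on $\mathbb R^2$ with $\Delta_R(g)\ge0$ for every $R$. It is closed under $g\mapsto g_+$. Indeed, if $a\le b,c$ and $d\ge b+c-a$, convexity of the ReLU gives $d_+-c_+\ge b_+-a_+$. Hence every signal belongs to $\mathcal K$.

## 3. Convex Functions that Encode a Graph

Fix $k\ge2$ and a prime $q$, and put $N=q^2$ and $H=4kN+1$. The letter $C$ denotes absolute constants.

### 3.1 Construction

Let the levels $\mathcal V_1,\dots,\mathcal V_k$ be disjoint copies of $\mathbb F_q^2$, and let $\mathcal V_0$ consist of a root $o=(0,0)$. For $j<k$, the children of $u=(a,b)\in\mathcal V_j$ form the line
$$\operatorname{ch}(u)=\{(t,at+b):t\in\mathbb F_q\}\subset\mathcal V_{j+1}.$$
Distinct nodes have at most one common child. Set $P_{uw}=1/q$ if $w\in\operatorname{ch}(u)$ and $P_{uw}=0$ otherwise, and write $P_u$ for row $u$. Let $\pi_u$ be the probability that the walk from $o$ with transition matrix $P$ visits $u$.

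Order each level arbitrarily. Define $l_j=(j-1)(N+2)H$ and $m_j=l_j+H$. If $u$ is the $i$th node of $\mathcal V_j$, $j\ge1$, define
$$\xi_u=l_j+4i,\qquad \eta_u=m_j+iH,\qquad y_u=-4(j-1)N-4i .$$
For $u\in\mathcal V_k$, put $T_u(x,y)=(y-y_u-1)_+$. On levels $k-1,\dots,1$, define recursively

$$
\begin{aligned}
S_u&=\textstyle\sum_wP_{uw}T_w,\\
U_u&=\big((x-\eta_u)_++S_u-\theta_u\big)_+,\\
T_u&=\big((x-\xi_u)_++U_u-1\big)_+,
\end{aligned}\tag{2}
$$

where $\theta_u=y_u-\sum_wP_{uw}(y_w+1)\in[3,H-1]$. Finally, let $f=S_o=\sum_wP_{ow}T_w$.

The partial derivatives of $f$ in $x$ and $y$ are at most $2k-2$ and $1$, respectively. With $Z=l_{k+1}+2\le Ck^2N^2$, our target
$$f_{k,q}(z)=\frac1{2kZ}\,f(Zz_1-1,\;Zz_2-H-1) \tag{3}$$
is therefore 1-Lipschitz on $[0,1]^2$. It can be evaluated level by level, or depth first as in the exact construction of Vardi et al. (2022).

**Proposition 2.** *The function $f_{k,q}$ is computed by $3k-2$ plain blocks with state dimension $q^2+2$. It is also computed by at most $9q^{k-1}$ plain blocks with state dimension $k+2$. Neither network changes the two input coordinates.*

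*Proof.* All biases remain nonnegative after the substitution (3). One block computes any of the $S_u$, $u\in\mathcal V_{k-1}$, from the input. Given $S_u$ in a coordinate, two blocks replace it with $(x-\xi_u)_++U_u$. A third adds $P_{vu}T_u$ to the coordinate assigned to $S_v$. Processing each level in parallel gives the first network.

For the second, assign one coordinate to each level $0,\dots,k-1$. To compute $S_v$, erase its coordinate, and then recursively compute and add the contributions of its children one at a time. The block counts satisfy $B_{k-1}=1$ and $B_j=1+q(B_{j+1}+3)$. Thus $B_j+8\le q(B_{j+1}+8)$, and $B_0\le9q^{k-1}$. ∎

To describe $f$ explicitly, let $\phi_u(y)=\sum_wP_{uw}(y-y_w-1)_+$ for $u$ on levels $1,\dots,k-1$. The function $\phi_u-\theta_u$ is nondecreasing and equals $y-y_u$ for $y\ge y_u-3$. Its positive part is thus $(y-y_u)_+$, and
$$\psi_u(y):=(\theta_u-\phi_u(y))_+=\theta_u+(y-y_u)_+-\phi_u(y). \tag{4}$$
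The function $\psi_u$ has values in $[0,H-1]$, slopes in $[-1,0]$, and kinks only at integers. Also write $\tau(X,Y)=(X_++Y_+-1)_+$.

**Proposition 3.** *On each region below, with $1\le j<k$, the function $f$ differs from the given sum by an affine function:*

$$
\begin{array}{ll}
l_j\le x\le m_j: & \sum_{u\in\mathcal V_j}\pi_u\,\tau(x-\xi_u,\,y-y_u),\\[3pt]
m_j\le x\le l_{j+1}: & \sum_{u\in\mathcal V_j}\pi_u\big[(y-y_u)_++(x-\eta_u-\psi_u(y))_+\big],\\[3pt]
x\ge l_k: & \sum_{u\in\mathcal V_k}\pi_u\,(y-y_u-1)_+ .
\end{array}
$$

*Proof.* We show by downward induction that $T_u=(y-y_u-1)_+$ for $u\in\mathcal V_j$ and $x\le l_j$. If this holds on level $j+1$, then for $x\le l_{j+1}$ we have $S_u=\phi_u$, and hence
$$U_u=(y-y_u)_++(x-\eta_u-\psi_u(y))_+.$$
For $x\le m_j$, this gives $T_u=\tau(x-\xi_u,y-y_u)$, which completes the induction.

For $x\ge m_j$ we have $T_u=U_u+x-\xi_u-1$. For $x\ge l_{j+1}$ we have $U_u=S_u+x-\eta_u-\theta_u$, since $x-\eta_u\ge H$. It follows by upward induction that $f-\sum_{u\in\mathcal V_j}\pi_uT_u$ is affine on $x\ge l_j$. Substitution gives the three formulas. ∎

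In the first region, each node joins a horizontal crease to a vertical one at a small corner. The corners lie along a descending diagonal. In the second region, the curve $x=\eta_u+\psi_u(y)$ transfers the crease of $u$ to its children.

### 3.2 Linear Tests

For any function $g$, let $\kappa_g(x,r)=g(x,r+1)-2g(x,r)+g(x,r-1)$. Define the *weight* of a node $u\ne o$ in $g$ by
$$p_u(g)=\kappa_g(\xi_u-1,\,y_u+1).$$
Write $p^j(g)$ for the row vector of weights on $\mathcal V_j$, and $|p^j(g)|$ for their sum. Weights are nonnegative on $\mathcal K$, and $p_u(f)=\pi_u$ by Proposition 3. Put

$$
Q_u=(\xi_u,y_u)+[-1,2]^2,\qquad
\Omega_j=\bigcup_{u\in\mathcal V_j}Q_u\;\cup\;\{x\ge m_j,\ y\ge-H\}.
$$

Then $\Omega_{j+1}\subset\{x\ge m_j,\ y\ge -H\}\subset\Omega_j$. All our tests evaluate $g$ inside $B=[0,l_{k+1}]\times[-H,0]$.

The next proposition says that a function which nearly passes the tests has weights that follow the walk. It also says that if such a function is nonnegative and has a zero in $\Omega_j$, its weight on level $j$ is concentrated at one node.

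**Proposition 4.** *For $1\le j<k$, there is a linear functional $E_j$ that vanishes on $f$ and on affine functions, satisfies $|E_j(g)|\le CkN^3\max_B|g|$, and has the following properties for every $g\in\mathcal K$.*

*(a)* $\|p^{j+1}(g)-p^j(g)P\|_1\le E_j(g)$. *In particular, $E_j(g)\ge0$.*

*(b) If $g\ge0$ on $\Omega_j$, then $E_j(g)\le E_j(g_+)$.*

*(c) Suppose $g\ge0$ everywhere. If $g$ has a zero in $\Omega_j$, then $2\sum_{u\in\mathcal V_j\setminus\{w\}}p_u(g)\le E_j(g)$ for some $w\in\mathcal V_j$. If it has a zero in $\Omega_{j+1}$, then $|p^j(g)|\le E_j(g)$.*

*Proof.* For a convex polygon $\Gamma$ with vertices $z_1,\dots,z_m$ and vertex mean $\bar z$, put
$$J_\Gamma(g)=\sum_i g(z_i)-m\,g(\bar z).$$
Given $g\in\mathcal K$, choose a supporting affine function at $\bar z$, and call its gradient $(\alpha_\Gamma,\beta_\Gamma)$. This gradient is nonnegative. The excess of $g$ over the supporting function is convex and nonnegative, and its values at the vertices sum to $J_\Gamma(g)$. Consequently,
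$$|g(z')-g(z)-(\alpha_\Gamma,\beta_\Gamma)\cdot(z'-z)|\le J_\Gamma(g)\qquad(z,z'\in\Gamma). \tag{5}$$

**The tests.** Let $J$ be the sum of the following functionals, where $u$ ranges over $\mathcal V_j$ and $w$ over $\mathcal V_{j+1}$.

1. The functionals $J_\Gamma$ for four cells of each $Q_u$. In the coordinates $X=x-\xi_u$, $Y=y-y_u$, these are the intersections of $Q_u$ with
$$
\begin{aligned}
\Gamma_0&=\{X_++Y_+\le1\},&\Gamma_1&=\{X\le0,\ Y\ge1\},\\
\Gamma_2&=\{X\ge1,\ Y\le0\},&\Gamma_3&=\{X,Y\ge0,\ X+Y\ge1\}.
\end{aligned}
$$

2. The functionals $J_\Gamma$ for the trapezoids $\Gamma_{r,0},\dots,\Gamma_{r,N}$, numbered from the left, into which the curves $x=\eta_u+\psi_u(y)$ cut $[m_j,l_{j+1}]\times[r,r+1]$. Here $r=-H,\dots,-1$. All horizontal sides have length at least 1.

3. The second differences $\kappa_g(l_{j+1},y_u)$ and $\kappa_g(m_j,y_w+1)$.

4. The functionals $\Delta_R$ for the rectangles
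$$
\begin{array}{ll}
[l_j,\xi_u-1]\times[r,r+1], & r=y_u,\ y_u+1,\\
{}[l_{j+1},\xi_w-1]\times[r,r+1], & r=y_w,\ y_w+1,\\
{}[\xi_u+2,m_j]\times[r,r+1], & r=y_u-1,\ y_u,\\
{}[\xi_u+1,\xi_u+2]\times[-H,y_u].
\end{array}
$$

Every test is nonnegative on $\mathcal K$ and vanishes on affine functions. Proposition 3 shows that every test also vanishes on $f$. For type 1, the terms belonging to other nodes are affine on $Q_u$. For type 2, $f$ is affine on each trapezoid. For type 3, the kinks on $x=l_{j+1}$ lie at the heights $y_w+1$, and those on $x=m_j$ lie at the heights $y_u$. For type 4, note that $\tau$ is a function of $X$ plus a function of $Y$ on each of the half-planes $X\le0$, $X\ge1$, $Y\le0$, $Y\ge1$. No listed rectangle meets any of the squares $(\xi_v,y_v)+(0,1)^2$, so $f$ has this additive form on each of them.

Set $E_j=C_0NJ$ for a sufficiently large absolute constant $C_0$. There are $O(NH)$ tests, which gives the bound on $|E_j(g)|$.

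**Proof of (b).** Tests of types 1–3 use only points of $\Omega_j$, where $g=g_+$. Each rectangle has its right side or its top side in $\Omega_j$. Its test is the increment along that side minus the increment along the opposite side. Passing to $g_+$ preserves the first increment and cannot increase the second.

**The corners.** Write $a\approx b$ for $|a-b|\le CJ(g)$. Let $(\alpha_i,\beta_i)$ be the gradient chosen for the cell $\Gamma_i$ of $Q_u$. Applying (5) along shared sides gives
$$\beta_1\approx\beta_3,\qquad\beta_0\approx\beta_2,\qquad\beta_3-\beta_0\approx\alpha_3-\alpha_0 .$$
Also, $p_u(g)\approx\beta_1-\beta_0$ and $\kappa_g(\xi_u+2,y_u)\approx\beta_3-\beta_2$. The third and second families of rectangles now give
$$p_u(g)\approx\kappa_g(m_j,y_u),\qquad p_w(g)\approx\kappa_g(l_{j+1},y_w+1). \tag{6}$$
Moreover,
$$p_u(g)\approx\alpha_3-\alpha_0\le\alpha_3\approx g(\xi_u+2,y_u)-g(\xi_u+1,y_u),$$
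and monotonicity gives $p_u(g)\le g(\xi_u-1,y_u+2)-g(\xi_u-1,y_u+1)$. Using the fourth and first families of rectangles, we obtain

$$
\begin{aligned}
p_u(g)&\le g(\xi_u+2,-H)-g(\xi_u+1,-H)+CJ(g),\\
p_u(g)&\le g(l_j,y_u+2)-g(l_j,y_u+1)+CJ(g).
\end{aligned}\tag{7}
$$

**Proof of (c).** If $g\ge0$ vanishes at $(x,y)\in\Omega_j$, it vanishes at all points below and to the left. By (7), $p_u(g)\le CJ(g)$ whenever $x\ge\xi_u+2$ or $y\ge y_u+2$. If $(x,y)\in Q_v$ with $v\in\mathcal V_j$, the first condition holds for all nodes before $v$, and the second for all nodes after $v$. If $x\ge m_j$, the first holds for all nodes. Summing proves (c).

**Proof of (a).** Let $(\alpha_{r,i},\beta_{r,i})$ be the gradient chosen for $\Gamma_{r,i}$, and let $J_i=\sum_rJ_{\Gamma_{r,i}}(g)$. Applying (5) along the horizontal sides gives $|\alpha_{r,i}-\alpha_{-1,i}|\le2J_i$.

For the $i$th node $u$, put $a_u=\alpha_{-1,i}-\alpha_{-1,i-1}$. The side shared by $\Gamma_{r,i-1}$ and $\Gamma_{r,i}$ has displacement $(\psi_u(r+1)-\psi_u(r),\,1)$. Since $\psi_u$ is 1-Lipschitz,
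$$\big|\beta_{r,i}-\beta_{r,i-1}+a_u\big(\psi_u(r+1)-\psi_u(r)\big)\big|\le3(J_{i-1}+J_i).$$
Sum over $i$, apply (5) on the two outer sides, and subtract the results for rows $r$ and $r-1$. By (4), for integers $-H<r<0$,

$$
\kappa_g(l_{j+1},r)-\kappa_g(m_j,r)+\sum_ua_u\Big(\mathbf 1\{r=y_u\}-\sum_wP_{uw}\mathbf 1\{r=y_w+1\}\Big)\approx0 .
$$

At $r=y_u$, equation (6) and the tests of type 3 give $a_u\approx p_u(g)$. At $r=y_w+1$, they give $p_w(g)\approx(aP)_w$. Each level has $N$ nodes and $P$ does not increase the $\ell_1$ norm, so $\|p^{j+1}(g)-p^j(g)P\|_1\le CNJ(g)$. ∎

## 4. Dimension and Depth of an Approximation

Put $F_j=E_j+\dots+E_{k-1}$, with $F_k=0$, and put $K_j=30(k+1-j)$. Let $g\in\mathcal K$ and $v\in\mathcal V_{j-1}$, where $1\le j\le k$.

We say that $v$ *owns* $g$ if, with $\sigma=|p^j(g)|$,
$$\sum_{u\in\operatorname{ch}(v)}p_u(g)>0.9\,\sigma,\qquad\max_{u\in\mathcal V_j}p_u(g)\le\frac\sigma2,\qquad F_j(g)\le\frac\sigma{10}.$$
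We say that $g$ is *ready for* $v$ if, for some $\lambda>0$,
$$\|p^j(g)-\lambda P_v\|_1\le\frac{2\lambda}{K_{j-1}},\qquad F_j(g)\le\frac{\lambda}{K_{j-1}}.$$
Informally, an owned function is a partial sum over the children of $v$, and a ready function is the completed sum.

**Proposition 5.** *If $q\ge5$, every $g\in\mathcal K$ has at most one owner.*

*Proof.* If two nodes of the same level owned $g$, their common children would have weight above $0.8\sigma$. There is at most one such child, and its weight is at most $\sigma/2$.

Now suppose that $v\in\mathcal V_{j-1}$ owns $g$, and let $v'\in\mathcal V_{j'-1}$ with $j'>j$. The vector $\mu=p^j(g)P^{j'-j-1}$ has sum $\sigma$ and entries at most $\sigma/2$. Hence $\mu P$ gives $\operatorname{ch}(v')$ weight at most $\sigma/2+\sigma/q\le0.7\sigma$. By Proposition 4(a),
$$\|p^{j'}(g)-\mu P\|_1\le F_j(g)\le0.1\sigma.$$
Thus $p^{j'}(g)$ gives $\operatorname{ch}(v')$ weight at most $0.8\sigma$, out of a total of at least $0.9\sigma$. So $v'$ does not own $g$. ∎

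Fix a network with free input and state dimension $D$. Call $v$ *idle* at time $s$ if it owns no coordinate of $h_s$. Call it *ready* at time $t$ if some signal at time $t$ is ready for it.

**Proposition 6.** *Suppose that $v\in\mathcal V_{j-1}$ is idle at time $s$ and ready at time $t\ge s$. Let $\mathcal X$ be a set of nodes with $|\mathcal X|+D\le q/K_0$. Then $s<t$. If $j<k$, some $w\in\operatorname{ch}(v)\setminus\mathcal X$ is ready at a time $t'$ with $s\le t'<t$.*

*Proof.* For each coordinate $g$ of $h_s$, at most one node $u\in\mathcal V_j$ satisfies $p_u(g)>|p^j(g)|/2$. Remove all these nodes, and those of $\mathcal X$, from $\operatorname{ch}(v)$, and call the remaining set $A$. At most $q/K_0$ children have been removed. Consider the linear functional
$$\Lambda(g)=|p^j(g)|-10\sum_{u\in\mathcal V_j\setminus A}p_u(g)-K_jF_j(g).$$

If a coordinate $g$ of $h_s$ had $\Lambda(g)>0$, less than a tenth of its weight would lie outside $A$. By the choice of $A$, no node could carry more than half of its weight. We would also have $F_j(g)<|p^j(g)|/30$, so $v$ would own $g$. Hence $\Lambda\le0$ on every coordinate of $h_s$.

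On the other hand, if $g$ is ready for $v$, then
$$\Lambda(g)\ge\lambda\Big(1-\frac{10}{K_0}-\frac{18}{K_{j-1}}-\frac{K_j}{K_{j-1}}\Big)\ge\frac{2\lambda}{K_{j-1}}>0 .$$
Since $\Lambda$ vanishes on affine functions, it is positive on a coordinate of $h_t$. Thus $s<t$. Let $t'+1$ be the first time after $s$ at which $\Lambda$ is positive on a coordinate. It is nonpositive on all signals at time $t'$, so one of these signals satisfies
$$\Lambda(g)\le0<\Lambda(g_+). \tag{8}$$

Assume $j<k$. If $g\ge0$ on $\Omega_j$, then $p^j(g)=p^j(g_+)$, and $F_j(g)\le F_j(g_+)$ by Proposition 4(b). This contradicts (8). Hence $g_+$ has a zero in $\Omega_j$.

Now put $\lambda=|p^j(g_+)|$. By (8),
$$0\le E_j(g_+)\le F_j(g_+)<\lambda/K_j.$$
Proposition 4(c) therefore shows that $g>0$ throughout $\Omega_{j+1}$, and that $\|p^j(g_+)-\lambda e_w\|_1\le\lambda/K_j$ for some $w\in\mathcal V_j$. The nodes outside $A$ have total weight below $\lambda/10$, so $w\in A$. Finally, parts (a) and (b) give
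$$\|p^{j+1}(g)-\lambda P_w\|_1=\|p^{j+1}(g_+)-\lambda P_w\|_1\le\frac{2\lambda}{K_j},\qquad F_{j+1}(g)\le F_{j+1}(g_+)\le\frac\lambda{K_j}.$$
Thus $g$ is ready for $w$. ∎

The tolerance is weakened once per level of the graph, regardless of how many blocks lie between $s$ and $t$. This is why the depth of the approximating network can be arbitrary.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge2$ and $D,M\ge1$ be integers, and let $q\ge30(k+1)(M+1)D$ be prime. Suppose that a network with free input, state dimension $D$ and $L$ blocks satisfies*
$$\max_{[0,1]^2}|\hat f-f_{k,q}|\le\varepsilon_{k,q}:=c_0k^{-6}q^{-10}.$$
*Then $D\ge k$ and $L\ge M^{k-1}$.*

*Proof.* Undo the scaling (3). We obtain a network of the same kind whose output $g$ is within $\delta\le Cc_0k^{-3}N^{-3}$ of $f$ on $B$. Therefore
$$\|p^1(g)-P_o\|_1\le4N\delta,\qquad F_1(g)\le Ck^2N^3\delta.$$
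For small $c_0$, the root is ready at time $L$, with $\lambda=1$. It is idle at time 0, since affine functions have zero weights. By Proposition 5, at most $D$ nodes are owners at any one time.

**Dimension.** Start with $v_0=o$, $s_{-1}=0$ and $t_0=L$. Suppose that $v_j\in\mathcal V_j$ is idle at time $s_{j-1}$ and ready at time $t_j\ge s_{j-1}$. Let $s_j$ be the last time up to $t_j$ at which it is idle. Apply Proposition 6 with $\mathcal X$ the set of owners at time $s_j$. It gives $s_j<t_j$. If $j<k-1$, it also gives a child $v_{j+1}$ that is idle at time $s_j$ and ready at some $t_{j+1}\in[s_j,t_j)$. We obtain
$$s_0\le\dots\le s_{k-1}<t_{k-1}<\dots<t_0 .$$
The node $v_j$ owns a coordinate at every time in $(s_j,t_j]$. Hence $v_0,\dots,v_{k-1}$ are all owners at time $t_{k-1}$, and $D\ge k$.

**Depth.** We show by downward induction on $j$ that if $v\in\mathcal V_{j-1}$ is idle at time $s$ and ready at time $t\ge s$, then $t-s\ge M^{k-j}$. For $j=k$, this is the first assertion of Proposition 6.

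For $j<k$, put $m=M^{k-j-1}$ and suppose that $t-s<Mm$. Let $\mathcal X$ consist of the owners at those of the times $s,s+m,\dots,s+(M-1)m$ that do not exceed $t$. Then $|\mathcal X|\le MD$. Proposition 6 gives a child $w\notin\mathcal X$ that is ready at some $t'\in[s,t)$. This child is idle at the last listed time not exceeding $t'$, which is fewer than $m$ steps earlier. That contradicts the induction hypothesis.

Applying the claim to the root gives $L\ge M^{k-1}$. ∎

Combining the two directions answers the questions in the introduction.

**Theorem 2.** *The following hold on $[0,1]^2$, with an absolute constant $c_1>0$.*

*(a) For every $D\ge2$, some 1-Lipschitz function in $\mathcal N_{D+3}$ has distance at least $c_1D^{-26}$ from $\mathcal N_D$. With free input, this function is computed exactly with $D+1$ coordinates, and the same distance bound holds for every network with $D$ coordinates.*

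*(b) For every $D\ge2$, there are two networks (1) of state dimension $D$ whose sum belongs to $\mathcal N_{D+2}\setminus\mathcal N_D$.*

*(c) Fix $k\ge2$ and $D\ge k+2$. As the prime $q$ grows, the least number of blocks with which a network (1) approximates $f_{k,q}$ within $\varepsilon_{k,q}$ is $\Theta(q^{k-1})$.*

*Proof.* For (a), take $k=D+1$ and $M=1$. Choose a prime $q$ between $60D(D+2)$ and $120D(D+2)$, and apply Propositions 1 and 2 and Theorem 1. With free input, the two input coordinates in Proposition 2 are unnecessary.

For (b), the class $\mathcal N_D$ contains the constants and the input coordinates, and it is closed under nonnegative scaling. It is also closed under the ReLU, by Proposition 1. Indeed, the ReLU does not change $c^\top h_L+d$ if $d\ge0$, and it takes one more plain block if $d<0$. If every sum of two networks belonged to $\mathcal N_D$, then $\mathcal N_D$ would be closed under addition as well. By (2), it would contain every $f_{k,q}$, contrary to (a).

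With plain blocks, two extra coordinates suffice for any such sum. Keep a copy of the input in them while running the first network. Then exchange this copy for the result and run the second network.

For (c), use Propositions 1 and 2, and Theorem 1 with $M=\lfloor q/(30(k+1)D)\rfloor-1$. ∎

A single function can exhibit all three behaviors. Let $k$ be large and let $q$ be a prime between $k^4$ and $2k^4$. At accuracy $\varepsilon_{k,q}$, the preceding bounds give:

| State dimension | Blocks needed for $f_{k,q}$ |
|---|---|
| $D<k$ | no number suffices |
| $k+2\le D\le k^2$ | $k^{\Theta(k)}$ |
| $D\ge q^2+2$ | at most $3k-2$ |

Theorem 1 also rules out approximation outside a set of small measure. Write $\varepsilon=\varepsilon_{k,q}$, and suppose that $|\hat f-f_{k,q}|\le\varepsilon/2$ except on a set of area less than $(\varepsilon/4)^2$. Each point used by the tests is at distance at least $1/Z\ge\varepsilon/4$ from the boundary of the unit square. The squares of side $\varepsilon/4$ to its lower left and upper right both contain nonexceptional points. Monotonicity of $\hat f$ then bounds the error at that point by $\varepsilon$, which is all that the proof uses.

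The choice of activation is not essential either. On a bounded interval, every convex nondecreasing function $\mathbb R\to\mathbb R$ is a uniform limit of constants plus nonnegative combinations of shifted ReLUs. Since blocks have unrestricted size, Theorem 1 holds for all such activations after halving $c_0$. It also holds with more than two inputs, by fixing the others.

## 5. Pairs of Networks

Nar & Sastry (2018) ultimately use the difference of two networks, and they analyze a restricted form with $D=n$ and $V_t=I$. For a pair, even this form is universal. The proof adapts the standard spanning argument for ridge functions (Lin & Pinkus, 1993) to directions that must be visited in increasing order.

**Theorem 3.** *Differences of two networks (1) with $D=n$ and $V_t=I$ are dense in $C([0,1]^n)$. Only the first state coordinate needs to change.*

*Proof.* It suffices to approximate a polynomial $\varphi$, say of degree $m$. Choose $a_1\le\dots\le a_T$ in $\{1\}\times[0,\infty)^{n-1}$ so that no nonzero homogeneous polynomial of degree at most $m$ vanishes at all of them. This can be done greedily. If one vanishes at the points chosen so far, it is nonzero at some admissible point above the last one. Adding that point lowers the dimension of the space of vanishing polynomials of that degree.

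By duality, the powers $(a_t^\top z)^r$ span the homogeneous polynomials of degree $r$ for each $r\le m$. Piecewise linear interpolation then approximates $\varphi$ by a finite sum
$$d+\sum_{t,s}\omega_{ts}(a_t^\top z-b_{ts})_+,\qquad b_{ts}\ge0. \tag{9}$$

Put $a_0=e_1$. For $t=1,\dots,T$, use a block with zero bias and $W=e_1(a_t-a_{t-1})^\top$. It adds $(a_t-a_{t-1})^\top z$ to the first coordinate $h^1$. After it, for each positive $\omega_{ts}$, insert the block
$$h^1\mapsto h^1+\gamma\,\omega_{ts}(h^1-b_{ts})_+ .$$
As $\gamma\downarrow0$, the final value of $h^1$ is, uniformly in $z$,
$$a_T^\top z+\gamma\sum_{\omega_{ts}>0}\omega_{ts}(a_t^\top z-b_{ts})_++O(\gamma^2).$$
Build a second network in the same way from the absolute values of the negative coefficients. Give both the output vector $\gamma^{-1}\mathbf 1$, and give the first the offset $d$. Their linear parts cancel, and their difference tends to (9). ∎

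## 6. Discussion

With nonnegative weights, the state dimension is a resource that depth cannot replace. Signed networks can pack many intermediate values into one real number and later recover them (Vardi et al., 2022). Propositions 5 and 6 show that, for our functions, nonnegative networks must keep the unfinished sums of different levels in different coordinates. This holds even with unlimited precision and arbitrarily large weights.

The results also bear on the convex decomposition of Nar & Sastry (2018). Their pair of networks is universal, but its members cannot always be fitted separately to prescribed convex parts. The obstruction remains when a part is itself computed by a network with nonnegative weights, and no fixed enlargement of the state removes it.

Two quantitative gaps remain. We have not optimized the exponent 26. Also, while the threshold for $f_{k,q}$ is exactly $k$ coordinates with free input, we have only placed it between $k$ and $k+2$ for the networks (1). Thus $\mathcal N_D\ne\mathcal N_{D+2}$ for every $D\ge2$, but we have not shown that $\mathcal N_D\ne\mathcal N_{D+1}$ for every $D$.
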